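\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,hyperref}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\operatorname{poly}}

\title{Quantum minimum finding with a comparator\\ that may do anything on close pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to find an approximate minimum of $N$ numbers with a quantum comparator that is reliable only on pairs whose values differ by more than $1$. Earlier quantum algorithms need the comparator to treat the remaining, close, pairs coherently and consistently. We show that neither property is needed for a quadratic speedup. The comparator may apply an arbitrary quantum operation to close pairs, and a different one on every call: it may contradict itself, add phases, or measure the query. No inverse is available, and any number of pairs may be close. For every such sequence of operations, our algorithm makes $\tilde{\mathcal O}(\sqrt N)$ calls and returns, with probability $0.99$, an element within $2$ of the minimum. The error $2$ is optimal, and the number of calls is optimal up to logarithmic factors. In place of amplitude amplification, the algorithm uses a permutation-symmetric encoding that protects the amplitude of the minimum from whatever happens to the other elements. As an application, hypothesis selection needs only $\tilde{\mathcal O}(\sqrt N)$ Scheff\'e tests even when every test runs on different data.
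\end{abstract}

\section{Introduction}
\subsection{Background and motivation}

A comparator of limited resolution orders two elements correctly when their values are far apart, and promises nothing when they are close. Classically, an element within twice the resolution of the minimum can be found with a linear number of such comparisons \cite{AFJOS}. With a perfect comparator, a quantum computer needs only $\mathcal O(\sqrt N)$ \cite{DH}. Quek, Canonne and Rebentrost \cite{QCR} asked whether this speedup survives limited resolution. They obtained $\tilde{\mathcal O}(\sqrt{N(1+\Delta)})$ queries when each element is close to at most $2\Delta$ others. The dependence on $\Delta$ disappears with the later algorithm of Mande, Paraashar and Saurabh for finding a king in a tournament \cite{MPS}.

Both results still assume a great deal about close pairs. The answer on such a pair may be wrong, but it must be delivered with perfect coherence, and it must never change once given. This is required even of the adaptive adversary in \cite{QCR}. Classically, consistency is free, because answers can be cached. An answer obtained in superposition cannot be cached, and Grover's algorithm asks about the same pairs again and again. Yet a device working below its resolution is precisely the kind of device whose answers depend on drift, fresh randomness or its environment.

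There is reason to expect that the speedup depends on this assumption. Suppose one element lies far below $N-1$ nearly equal ones, and the device measures every close pair it receives. A Grover search against a typical pivot then collapses at its first query with probability $1-\mathcal O(1/N)$. Moreover, several much milder kinds of incoherent noise are known to force $\Omega(N)$ queries on every search algorithm \cite{RS,Ros}. We show that the speedup survives nevertheless.

\subsection{Notation}
We write $[N]=\{1,\dots,N\}$ and assume $N\ge2$. Logarithms are binary, and $\tilde{\mathcal O}$ hides polylogarithmic factors. Element $j\in[N]$ has an unknown real value $x_j$, and $x^*=\min_j x_j$. A pair $(i,j)$ is \emph{far} if $|x_i-x_j|>1$ and \emph{close} otherwise. Element $j$ is an \emph{$a$-approximation} if $x_j\le x^*+a$. We call a $1$-approximation a \emph{leader}, and we call an element \emph{bad} if it is not a $2$-approximation.

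\subsection{Problem statement and results}

\begin{problem}[Minimum finding with an erratic comparator]
Find an approximate minimum by calling, in order and once each, a sequence of unknown quantum operations. Each acts as the ideal comparison oracle on superpositions of far pairs and trivial pairs $(i,i)$. On all other pairs each operation is arbitrary.
\end{problem}

Definition~\ref{def:model} makes this precise. The sequence may be chosen with full knowledge of the values and of the algorithm. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $0<\delta<1/3$. There are quantum algorithms that, for every input and every erratic comparator, output with probability at least $1-\delta$
\begin{enumerate}
\item[(i)] a $3$-approximation, using $\sqrt N\poly(\log(N/\delta))$ calls;
\item[(ii)] a $2$-approximation, using $\sqrt N\poly(\log N,1/\delta)$ calls.
\end{enumerate}
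\end{theorem}

The search lower bound \cite{BBBV} shows that $\Omega(\sqrt N)$ calls are necessary. The error $2$ cannot be lowered with any number of calls, since three elements with values $0,1,2$ may beat each other cyclically \cite{AFHN,AFJOS}. We count calls only, and we make no attempt to optimize the polylogarithmic factors, which are large.

Theorem~\ref{thm:main} applies directly to the statistical problem that motivated \cite{QCR}.

\begin{theorem}\label{thm:hyp}
Let $p_1,\dots,p_N$ be hypotheses and $q$ an unknown distribution. Suppose each call performs the Scheff\'e test in superposition, using probabilities with arbitrary errors of size at most $\eta>0$ that may change from call to call. Then $\sqrt N\poly(\log N,1/\delta)$ calls suffice to find, with probability at least $1-\delta$, a hypothesis $\hat p$ with
\[
\|\hat p-q\|_1\le 9\min_i\|p_i-q\|_1+32\eta .
\]
\end{theorem}

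\subsection{Related work}

The classical theory of imprecise comparisons is developed by Ajtai et al.\ \cite{AFHN} and Acharya et al.\ \cite{AFJOS}. The quantum results closest to ours are \cite{QCR,MPS}. Other robust algorithms for search and minimum finding use a fixed unitary subroutine together with its inverse \cite{HMW,GJW,Bae}. None of these applies to an erratic comparator.

For irreversible noise, most results are negative. Search needs $\Omega(N)$ queries if the oracle is skipped \cite{RS}, or its query register is dephased \cite{Ros}, with constant probability. A similar bound holds for bandits with fresh random rewards \cite{BKS}. In those models the noise also acts on the item being sought. Here it spares that item whenever the pivot is far from it, so there is no contradiction. On the positive side, Grover's algorithm tolerates faults on one of several marked items \cite{KNR}. A $q$-query algorithm can be protected against skipped calls using $\tilde{\mathcal O}(q^3)$ calls \cite{LMP}, and weak noise acting independently on each qubit can be distilled away \cite{SC}. Our noise has no bound on its strength, may affect almost all inputs, and need not be stationary.

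We borrow several ideas. Holding an amplitude down by alternating small rotations and measurements is the mechanism of interaction-free measurement \cite{KWHZK}, used for search in \cite{RG}; see also \cite{Wang} for search with bosonic modes. Truncating many weakly rotated qubits to low Hamming weight appears in \cite{CGMSY}, and projection onto the symmetric subspace as a protection against noise appears in \cite{BBDEJM}. The sum of squared lifetimes that governs our search is familiar from variable-time search \cite{Amb}. Our last step uses iterative reweighting in the style of Clarkson \cite{Cla}.

\subsection{Organization}
Section~\ref{sec:model} defines the model. Section~\ref{sec:sieve} presents \textsc{Sieve}, which replaces Grover search. It finds an element that passes a sequence of one-time tests, provided that few other elements pass many tests in a row. Section~\ref{sec:scan} presents \textsc{Scan}, in which sieves running at all time scales supply one another with pivots so that this condition holds. Section~\ref{sec:robust} proves Theorem~\ref{thm:main}, and Section~\ref{sec:app} proves Theorem~\ref{thm:hyp}.

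\section{Minimum finding with an erratic comparator}\label{sec:model}

\begin{defn}[Erratic comparator]\label{def:model}
Let $\mathcal Q=\mathbb C^N\otimes\mathbb C^N\otimes\mathbb C^2$. An erratic comparator is a sequence of isometries $\hat O_t:\mathcal Q\to\mathcal Q\otimes\mathcal E_t$, together with unit vectors $e_t\in\mathcal E_t$, such that
\[
\hat O_t\ket{i,j,b}=\ket{i,j,b\oplus[x_j<x_i]}\ket{e_t}\qquad\text{whenever $(i,j)$ is far or $i=j$.}
\]
The $t$-th call applies $\hat O_t$, and the environment $\mathcal E_t$ is lost.
\end{defn}

The clause $i=j$ provides an idle input, so that a call can be controlled. The oracles of \cite{QCR,MPS} are the case in which every $\hat O_t$ encodes the same tournament. Since our guarantees hold for every sequence, they also hold for random sequences with arbitrary correlations in time.

The comparator does not see the private coins of the algorithm. For a pivot-based algorithm this is essential. Suppose each call used a classical pivot $v$ and the comparator could choose its behaviour after learning $v$. Give a random element the value $-4$ and all others the value $0$, and let everything beat $v$ unless $v$ is the minimum. A call then reveals only whether $v$ is the minimum, so $\Omega(N)$ calls are needed.

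We use the comparator in just one way. A \emph{register} has basis states $\ket a$ with $a\in[N]\cup\{\bot\}$, where $\bot$ is a blank. A \emph{step} acts on a register and a control qubit, and has a classical pivot $v$ and orientation $o\in\{0,1\}$. Call a basis state \emph{active} if the control is $1$ and $a\ne\bot$. Put $j=a$ on active states and $j=v$ otherwise. The step takes a fresh query register with target $\ket-$ and reversibly writes $(j,v)$ into it if $o=0$, or $(v,j)$ if $o=1$. It then calls the comparator, undoes the writing, and multiplies active states by $(-1)^o$.

The register and control keep their basis values. The query register and $\mathcal E_t$ end in a state $\chi_\bot$ on all inactive basis states, and in some state $\chi_j$ on the active basis state with $a=j$. Writing $\gamma_t(i,j)=\langle i,j,-,e_t|\hat O_t\ket{i,j,-}$, we have
\begin{equation}\label{eq:c}
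c_t(j):=\langle\chi_\bot|\chi_j\rangle=
\begin{cases}\gamma_t(j,v)&o=0,\\-\gamma_t(v,j)&o=1.\end{cases}
\end{equation}
In either orientation, $c_t(j)=1$ if $x_j<x_v-1$, and $c_t(j)=-1$ if $x_j>x_v+1$.

\begin{defn}[Test]
A test prepares the control in $\ket+$, performs any number of steps, possibly none, and measures the control in the basis $\ket\pm$. The register \emph{passes} on outcome $+$ and \emph{fails} otherwise. Put $z_j=1-\prod_t c_t(j)$, where the product is over the steps. The \emph{damage} that the test does to $j$ is $\re z_j\ge0$.
\end{defn}

Let $\chi_a$ now denote the tensor product over the steps. A test is the isometry $\ket a\mapsto\ket a\ket{\xi_a}$ with $\xi_a=\frac12(\chi_\bot+\chi_a)\ket{\rm pass}+\frac12(\chi_\bot-\chi_a)\ket{\rm fail}$. So a blank always passes, and
\begin{equation}\label{eq:test}
\Pr[j\text{ fails}]=\tfrac12\re z_j,\qquad
\langle\xi_\bot|\xi_j\rangle=1-\tfrac12 z_j,\qquad
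|z_j|^2\le2\re z_j .
\end{equation}
The last inequality restates $|1-z_j|\le1$.

A \emph{comparison} of a classical element $j$ against $v$ is a one-step test with a uniformly random orientation. Let $\rho_t(v,j)$ be the probability that $j$ fails it at time $t$, and let $\rho_I(v,j)$ be the average of $\rho_t(v,j)$ over a set $I$ of times.

\begin{lemma}[Comparisons]\label{lem:comp}
We have $\rho_t(v,j)+\rho_t(j,v)=1$ for all $t,v,j$. If $j$ passes against $v$, then $x_j\le x_v+1$. If it fails, then $x_v\le x_j+1$.
\end{lemma}
\begin{proof}
By \eqref{eq:c} and \eqref{eq:test}, $\rho_t(v,j)=\frac12-\frac14\re(\gamma_t(j,v)-\gamma_t(v,j))$. On far pairs the outcome is deterministic and correct.
\end{proof}

Throughout, $\lambda\ge C\log N$ is an even integer, where $C$ is a sufficiently large absolute constant. We use the following standard bound.

\begin{lemma}[Concentration]\label{lem:chernoff}
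Let $X_1,\dots,X_n\in[0,1]$ be adapted to a filtration, and let $M$ be the sum of their conditional means given the past. Each of the events $\sum X_i\le M/2-\lambda$ and $\sum X_i\ge2M+\lambda$ has probability at most $e^{-\lambda}$.
\end{lemma}
\begin{proof}
If $X\in[0,1]$ has mean $\mu$, then $\E e^{-X}\le e^{-\mu/2}$ and $\E e^{X}\le e^{2\mu}$. Hence $e^{M/2-\sum X_i}$ and $e^{\sum X_i-2M}$ have expectation at most $1$. Apply Markov's inequality.
\end{proof}

\section{Quantum sieving}\label{sec:sieve}

Imagine one qubit per element, with $\ket1$ meaning that the element is present. We repeatedly apply to every qubit the small rotation $U_\theta$, where $U_\theta\ket0=\cos\theta\ket0+\sin\theta\ket1$, and we remove present elements that fail a test. An element that the tests never disturb gains amplitude linearly in time. Elements that fail often stay absent, so for $\theta$ slightly below $1/\sqrt N$ only a few are present at once.

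The difficulty is that the present elements must be assigned to calls. The environment may see which call receives a disturbed element, and this must reveal nothing about the presence of the undisturbed one. We achieve this with a symmetric encoding, and by skipping the rotation whenever the symmetry has been broken.

The sieve holds $r\le\lambda$ registers. Its basis states are strings whose non-blank entries are distinct, and the set of these entries is the \emph{content} of the string. For $|S|\le r$, let $\ket S_r$ be the uniform superposition of the strings of length $r$ with content $S$. The projector $\Sigma$ onto the span of these states is the average of all permutations of the registers. A \emph{program} is a sequence of instructions, each of which is a test or a \emph{pump}.

\begin{algorithm}[H]
\caption{\textsc{Sieve}($\theta$, program)}
Start with $\lambda$ blank registers and execute the instructions in order.
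\begin{description}
\item[Pump.] Measure $\{\Sigma,I-\Sigma\}$. On the second outcome do nothing. On the first, convert $\ket S_r$ to the characteristic vector of $S$ on $N$ qubits and apply $U_\theta^{\otimes N}$. Measure whether $|S|>\lambda$, and abort if so. Otherwise convert back to $\ket S_\lambda$.
\item[Test.] Choose $i\in[\lambda]$ uniformly and test register $i$, or a blank dummy if $i>r$. If the register fails, throw it away.
\end{description}
At the end choose $i\in[\lambda]$ uniformly. If $i\le r$, measure register $i$ and output its entry unless it is blank.
\end{algorithm}

\begin{defn}[Light program]
Let $\alpha_j$ start at $0$. Each pump adds $\theta$ to it, and each test multiplies it by $\exp(-\re z_j/(4\lambda))$. The program is \emph{light} if $\sum_j\alpha_j^2\le1/4$ at all times.
\end{defn}

For the analysis we purify the run. Coins, outcomes, environments and discarded registers are kept in a record, and aborted branches are deleted. The state $\psi$ then has norm at most $1$. Let $\Pi_J$ project onto the strings whose content includes $J\subseteq[N]$.

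\begin{lemma}[Few elements are present]\label{lem:few}
At all times $\|\Pi_J\psi\|\le\prod_{j\in J}\alpha_j$. For a light program, the part of $\psi$ with nonempty content has squared norm at most $1/4$, and the part with $|S|\ge\lambda$ has norm at most $2^{-\lambda}$. These bounds also hold just before an abort measurement, and for any abort rule that depends only on the content.
\end{lemma}
\begin{proof}
We use induction. A test preserves basis strings, and it removes a given present element $j$ with probability $\re z_j/(2\lambda)$. It therefore multiplies $\|\Pi_J\psi\|^2$ by $1-\sum_{j\in J}\re z_j/(2\lambda)\le\prod_{j\in J}e^{-\re z_j/(2\lambda)}$.

The measurements in a pump commute with $\Pi_J$. Expanding $\langle1|U_\theta=\cos\theta\langle1|+\sin\theta\langle0|$ on each qubit of $J$ bounds the new value of $\|\Pi_J\psi\|$ by
\[
\sum_{J'\subseteq J}\theta^{|J\setminus J'|}\|\Pi_{J'}\psi\|\le\prod_{j\in J}(\alpha_j+\theta).
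\]
Here the unrotated branch, which is orthogonal to the rotated one, is included in the term $J'=J$.

Finally, the part with $|S|\ge k$ has squared norm at most $\sum_{|J|=k}\prod_{j\in J}\alpha_j^2\le(\sum_j\alpha_j^2)^k$.
\end{proof}

\begin{theorem}[Guarantee of \textsc{Sieve}]\label{thm:sieve}
Consider a light program with $n$ pumps, where $\theta\ge20\cdot2^{-\lambda}$ and $\theta n\le1/2$. Let $y$ be an element such that the sum of $z_y$ over every initial segment of the tests has modulus at most $1$. Then \textsc{Sieve} outputs $y$ with probability at least $(\theta n)^2/(4\lambda)$.
\end{theorem}
\begin{proof}
Write $\Pi_y=\Pi_{\{y\}}$. It suffices to show that $\|\Pi_y\psi\|\ge\theta n/2$ at the end. We modify the run twice and then analyze it exactly.

\emph{Changing the abort rule.} Abort when $|S\setminus\{y\}|\ge\lambda$ instead. The two rules differ only on sets of size $\lambda$. By Lemma~\ref{lem:few} and a telescoping sum, the final state moves by at most $n2^{-\lambda}\le\theta n/20$.

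\emph{Leaving $y$ undisturbed.} For each test put $\kappa=z_y/(2\lambda)$ and $\beta=\arg(1-\kappa)$. Let $V$ be the isometry that chooses a register and tests it. Let $V'$ do the same with $\xi_\bot$ in place of $\xi_y$, and then multiply all strings containing $y$ by $e^{i\beta}$. By \eqref{eq:test},
\[
V'^\dagger V=I-(1-|1-\kappa|)\,\Pi_y,\qquad 0\le1-|1-\kappa|\le\re\kappa .
\]
Hence for any states $\psi,\psi'$,
\[
\|V\psi-V'\psi'\|^2\le\|\psi-\psi'\|^2+2\re\kappa\,\|\Pi_y\psi\|\,\|\Pi_y\psi'\| .
\]
In both runs only pumps can increase the norm of the part containing $y$, by at most $\theta$ each. All other operations are contractions common to the two runs. So replacing every $V$ by $V'$ moves the final state by at most $\theta n/\sqrt\lambda\le\theta n/20$. Also $|\beta+\operatorname{Im}\kappa|\le|\kappa|^2\le\re z_y/(2\lambda^2)$, so every initial sum of the phases $\beta$ has modulus at most $1/\lambda$.

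\emph{The modified run is a product.} Consider a reference run on the elements $[N]\setminus\{y\}$, with the new abort rule. Each of its strings contains a blank, because blanks are never thrown away. For such a string $u$ with $b$ blanks, let $\iota\ket u$ be the uniform superposition of the $b$ strings obtained by writing $y$ over one blank. The map
\[
\ket u\ket0\mapsto\ket u,\qquad\ket u\ket1\mapsto\iota\ket u
\]
is an isometry from the reference system and one extra qubit into the system of the modified run. We claim that it intertwines the two evolutions, with the qubit evolving separately.

Apart from its phase, $V'$ treats $y$ as a blank, so it commutes with $\iota$. The phase acts as $\operatorname{diag}(1,e^{i\beta})$ on the qubit. A failed register holds neither $y$ nor a blank, so throwing it away commutes with $\iota$. The map $\iota$ commutes with permutations, hence with both $\Sigma$ and $I-\Sigma$. Finally $\iota\ket S_r=\ket{S\cup\{y\}}_r$, so a pump with outcome $\Sigma$ acts as the reference pump tensored with $U_\theta$. This proves the claim.

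Let $P_\omega$ be the probability that the reference run finishes with the sequence $\omega$ of outcomes of the symmetry measurements, and let $k(\omega)$ count the outcomes $\Sigma$. The reference program is light. By Lemma~\ref{lem:few} it aborts with probability at most $n4^{-\lambda}\le1/20$. The all-blank string is symmetric, so each pump has outcome $I-\Sigma$ with probability at most $1/4$. Thus $\sum_\omega P_\omega k(\omega)\ge0.7n$.

On branch $\omega$, move all phase gates on the qubit to the end. What remains is a product of $k=k(\omega)$ conjugates of $U_\theta$, each within $\theta/\lambda$ of $U_\theta$. The amplitude of $\ket1$ therefore has modulus at least $\sin(k\theta)-k\theta/\lambda\ge0.9k\theta$. By Cauchy--Schwarz, the modified run ends with $\|\Pi_y\psi\|\ge0.9\theta\sum_\omega P_\omega k(\omega)\ge0.63\theta n$. The two modifications cost at most $0.1\theta n$.
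\end{proof}

\section{Pivot-refreshing quantum minimum finding}\label{sec:scan}

For a program to be light, only about $N/\ell^2$ elements may escape damage for $\ell$ consecutive calls. Uniformly random pivots reduce their number only to about $N/\ell$. Better pivots go stale, because the comparator can promote new elements at any time. We therefore run sieves of all lengths side by side. Short sieves sample the elements that are currently escaping damage, and these samples serve as pivots that protect the longer sieves.

An element could also evade sampling by drifting slowly in phase, which single-step tests barely notice. To catch such elements, we use tests of all lengths.

Set
\[
H=\lambda^7,\quad m=\lambda^{20},\quad K=\lambda^{28},\quad\ell_s=\lambda^{52+s},\quad
\theta=\frac1{\lambda^{60}\sqrt N},\quad\bar s=\lceil\log_\lambda\sqrt N\rceil .
\]
The algorithm makes $T=H\ell_{\bar s}\le\lambda^{60}\sqrt N$ calls, which we number from $1$. A \emph{block} is a time interval $(i\lambda^r,(i+1)\lambda^r]\subseteq[T]$. The blocks form a $\lambda$-ary tree of height $h=59+\bar s\le\lambda/100$. For each \emph{scale} $s\in\{0,\dots,\bar s\}$, a \emph{shift} is a block of length $\ell_s$ and a \emph{window} is a block of length $H\ell_s$. There are $m$ \emph{workers} of each scale, and $Q\le\lambda^{21}/100$ workers in all.

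\begin{algorithm}[H]
\caption{\textsc{Scan}($P$), for a set $P$ of at most $\lambda$ elements}
Keep a table of $K$ slots. The members of $P$ occupy one slot each throughout. One \emph{spare} slot is always empty. Each worker owns $H$ further slots, which are emptied whenever a window of its scale begins.

At each time $t$, draw a uniformly random \emph{ticket} consisting of a worker, a slot and an orientation. Call $t$ is a step in that worker's current test, with that orientation and with the pivot in that slot. If the slot is empty or the worker has nothing to test, the call is wasted.

In each shift of its own scale, each worker does the following.
\begin{enumerate}
\item For every block of length at least $\lambda^2$ in the shift, including the shift itself, mark a uniformly random child. Each maximal marked block is the duration of a \emph{long test}. Each remaining single time is the duration of a \emph{short test}.
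\item In the first half of the shift, run \textsc{Sieve} with these tests and with a pump before each short test. Its output, if any, is the \emph{candidate}.
\item In the second half, the \emph{exam}, ignore the marks and use each call received for a comparison of the candidate against the pivot.
\item If the candidate passed every comparison, and the worker's tickets during the exam named every slot, \emph{admit} the candidate: append it to the list $Z$ and put it in a free slot of the worker.
\end{enumerate}
Output $Z$.
\end{algorithm}

The list $Z$ may contain repetitions, and $|Z|\le T$. The times in an exam at which the worker draws the spare slot are its \emph{spare calls}. They will be used in Section~\ref{sec:robust}.

\begin{theorem}[Guarantees of \textsc{Scan}]\label{thm:scan}
Every admitted element has passed a comparison against every member of $P$. With probability at least $1-2^{-\lambda}$, the following also hold.
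\begin{enumerate}
\item[(a)] $P\cup Z$ contains a leader.
\item[(b)] If $u$ is admitted after an exam $I$ with spare calls $I'$, then $\rho_I(p,u)\le1/\lambda$ for all $p\in P$, and $\rho_{I'}(v,u)\le8\rho_I(v,u)+1/\lambda$ for all $v\in[N]$.
\end{enumerate}
\end{theorem}

We say that a statement holds \emph{with overwhelming probability} (w.o.p.) if it holds outside a union of $\poly(N,\lambda)$ events of probability at most $e^{-\lambda}$ each. For large $C$, all such statements in this section hold together with probability at least $1-2^{-\lambda}$.

\subsection{Guarantees in terms of a single shift}

Let $c_t(j)$ be given by \eqref{eq:c} for the pivot and orientation drawn at time $t$, with $c_t(j)=1$ if the slot is empty. For a worker $w$ and a block $I'$, put $z^w_j(I')=1-\prod c_t(j)$, where the product is over the $t\in I'$ whose ticket names $w$. This is defined whether or not $I'$ is one of the tests of $w$.

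\begin{defn}[Smooth element]
Let $I$ be a shift of any scale. Element $j$ is \emph{smooth for $w$ in $I$} if $\sum_{I'}\re z^w_j(I')<\lambda^{-3}$, where the sum is over all blocks $I'\subsetneq I$.
\end{defn}

\begin{lemma}[Smooth elements get admitted]\label{lem:admit}
Let $w$ be a worker of scale $s$ and $I$ one of its shifts. Condition on the past, on the tickets and the contents of the table during $I$, and on the marks. Suppose that the program of $w$ is light and that its exam names every slot. Then each element that is smooth for $w$ in $I$ is admitted by $w$ with probability at least $(\theta\ell_s)^2/(128\lambda)$. Under this conditioning the workers of scale $s$ are independent.
\end{lemma}
\begin{proof}
The workers of scale $s$ affect the table only when $I$ ends, and they use separate registers and separate calls. So they run fixed programs independently.

Let $j$ be smooth, and write $z=z^w_j$. We check the hypothesis of Theorem~\ref{thm:sieve}. If a block $I'$ has children $I_1,\dots,I_\lambda$, then $z(I')=\sum_k z(I_k)\prod_{i<k}(1-z(I_i))$. Since $|1-z(I_i)|\le1$,
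\begin{equation}\label{eq:add}
\Big|z(I')-\sum_k z(I_k)\Big|\le\sum_{i<k}|z(I_i)||z(I_k)|\le\frac\lambda2\sum_k|z(I_k)|^2\le\lambda\sum_k\re z(I_k).
\end{equation}
An initial segment of the tests covers an initial part of $I$. The maximal blocks in this part number at most $\lambda h\le\lambda^2$, and each is a union of tests. By Cauchy--Schwarz, their values $|z|$ sum to at most $\sqrt{\lambda^2\cdot2\lambda^{-3}}$. Splitting these blocks repeatedly until the tests are reached changes the sum of the values $z$ by at most $\lambda\cdot\lambda^{-3}$, by \eqref{eq:add}. So the sum over the segment has modulus at most $1$.

Long tests cover at most a fraction $h/\lambda\le1/100$ of $I$, so the program has at least $\ell_s/4$ pumps. Also $\theta\ell_s\le\lambda^{-7}$. By Theorem~\ref{thm:sieve}, $j$ is the candidate with probability at least $(\theta\ell_s)^2/(64\lambda)$. By smoothness and \eqref{eq:test}, it then fails the exam with probability at most $\lambda^{-3}\le1/2$.
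\end{proof}

Next we compare different workers. For a shift $I$ of scale $s$, let $\mathcal F_I$ record all tickets and admissions before $I$, together with the times, tickets and admissions of the workers of scale less than $s$ during $I$. This determines the table throughout $I$. Given $\mathcal F_I$, the remaining tickets in $I$ are independent and uniform, subject to naming a worker of scale at least $s$. Hence the following definition does not depend on the choice of $w$.

\begin{defn}[Calm element]
Element $j$ is \emph{calm} in a shift $I$ of scale $s$ if, for a worker $w$ of scale at least $s$,
\[
\Pr[\,j\text{ is smooth for $w$ in $I$}\mid\mathcal F_I\,]\ge9/10 .
\]
\end{defn}

\subsection{Guarantees in terms of windows}

Let $W$ be a window of scale $s$, and let $W^+$ be its second half. Call the $H/2$ shifts of scale $s$ in its first half \emph{early}. Say that $v$ \emph{dominates} $j$ if $\rho_{W^+}(v,j)\ge1/2$. This relation is not random. By Lemma~\ref{lem:comp}, each element dominates itself, and of any two elements one dominates the other.

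\begin{defn}[Survivor]
Element $j$ \emph{survives} $W$ if it is calm in at least $4/5$ of the early shifts, and no element admitted by a worker of scale $s$ in an early shift dominates it.
\end{defn}

A block in the first half of a shift of $w$ is \emph{open for $w$} if it is not contained in a long test of $w$. An open block is a union of tests, and long tests cover at most a fraction $1/100$ of it.

\begin{lemma}[Non-survivors are damaged]\label{lem:damage}
The following holds w.o.p. If a window $W$ is open for $w$ and $j$ does not survive $W$, then the tests of $w$ in $W$ do total damage at least $4\lambda^2$ to $j$.
\end{lemma}
\begin{proof}
Fix $w,W,j$. The marks of $w$ in its current shift are independent of all tickets and of the table until that shift ends. So we may reveal them in any order.

For the first way of not surviving, reveal at the start which shifts in $W$ are open. For an early open shift $I$, let $X_I$ be the minimum of $1$ and $\lambda^3$ times the damage done to $j$ by the tests of $w$ in $I$. Over the marks inside $I$, each block $I'\subsetneq I$ is a test with probability at least $(1-1/\lambda)^h/\lambda\ge1/(2\lambda)$. If $j$ is not smooth for $w$ in $I$, choose numbers $0\le f(I')\le\lambda^3\re z^w_j(I')$ that sum to $1$. Then $X_I$ is at least the sum of $f$ over the tests, which has mean at least $1/(2\lambda)$. So if $j$ is not calm in $I$, the mean of $X_I$, given $\mathcal F_I$ and the marks revealed so far, is at least $1/(20\lambda)$.

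If $j$ is calm in fewer than $4/5$ of the early shifts, then there are at least $H/10-H/100\ge H/20$ early open shifts in which it is not calm. Lemma~\ref{lem:chernoff} then gives $\sum X_I\ge\lambda^6/800-\lambda\ge4\lambda^5$, outside an event of probability $e^{-\lambda}$. The damage is at least $\lambda^{-3}\sum X_I\ge4\lambda^2$.

For the second way, reveal all these marks of $w$ at the start. For each short test at a time $t\in W^+$, let $X_t$ be half its damage to $j$. If an element $v$ admitted in an early shift dominates $j$, then $v$ is in the table throughout $W^+$, and $X_t$ has conditional mean at least $\rho_t(v,j)/(QK)$. These means sum to at least $(|W|/4-|W|/100)/(QK)\ge\lambda^{10}$. Lemma~\ref{lem:chernoff} finishes the proof.
\end{proof}

\begin{lemma}[There are few survivors]\label{lem:surv}
W.o.p., all programs are light, and every window of scale $s$ has fewer than
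\[
d_s:=\frac{\lambda^3}{m(\theta\ell_s)^2}
\]
survivors.
\end{lemma}
\begin{proof}
We first list the events we need. Fix a window $W$ of scale $s$ and an element $j$, and let $A$ be the fixed set of elements that dominate $j$. Call an early shift \emph{rich} if at least $d_s/4$ members of $A$ are calm in it. Call it \emph{lucky} if there are at least $md_s/8$ pairs $(v,w)$ such that $v\in A$, $w$ has scale $s$, and $v$ is smooth for $w$ in it.

Given $\mathcal F_I$, a rich shift $I$ is lucky with probability at least $4/5$, by Markov's inequality. So by Lemma~\ref{lem:chernoff}, w.o.p.,
\begin{enumerate}
\item[(1)] if at least $H/4$ early shifts are rich, then some early shift is lucky.
\end{enumerate}
An exam misses a given slot with probability at most $\exp(-\ell_0/(2QK))$. So w.o.p.,
\begin{enumerate}
\item[(2)] every exam names every slot.
\end{enumerate}
Consider a lucky shift in which all programs of scale $s$ are light and their exams name every slot. A worker admits at most one element per shift. So by Lemma~\ref{lem:admit}, the conditional probability that no member of $A$ is admitted is at most
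\[
\exp\Big(-\frac{md_s}8\cdot\frac{(\theta\ell_s)^2}{128\lambda}\Big)=e^{-\lambda^2/1024}\le e^{-\lambda}.
\]
So w.o.p.,
\begin{enumerate}
\item[(3)] in every such shift, a worker of scale $s$ admits a member of $A$.
\end{enumerate}
Assume (1)--(3) for all $W$ and $j$, and assume the conclusion of Lemma~\ref{lem:damage}. The rest is a deterministic induction on $s$. Suppose the survivor bound holds at all scales below $s$.

\emph{Programs of scale $s$ are light.} Fix a moment in such a program. Let $g_j$ count the pumps so far since which $j$ has suffered total damage less than $4\lambda^2$. These are the $g_j$ most recent pumps, and
\[
\alpha_j\le\theta(g_j+Te^{-\lambda})\le\theta(g_j+1).
\]
Suppose $g_j>2H\ell_{s'}$. The short tests attached to the last $2H\ell_{s'}+1$ pumps meet at least three windows of scale $s'$. Take one of these windows other than the first and the last. It is open, it lies between the first and last of these pumps, and it does not depend on $j$. In particular $s'<s$. By Lemma~\ref{lem:damage}, $j$ survives this window. Hence fewer than $d_{s'}$ elements have $g_j>2H\ell_{s'}$. Grouping the elements by the size of $g_j$ gives
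\[
\sum_j\alpha_j^2\le\theta^2N(3H\ell_0)^2+\sum_{s'<s}\theta^2d_{s'}(3\lambda H\ell_{s'})^2=\frac9{\lambda^2}+\frac{9s}\lambda\le\frac14 .
\]

\emph{Windows of scale $s$ have few survivors.} Suppose the set $J$ of survivors of $W$ has $|J|\ge d_s$. By averaging, some $j\in J$ is dominated by at least half of $J$. With $A$ as above, $|A\cap J|\ge d_s/2$. Each member of $A\cap J$ is calm in at least $4/5$ of the early shifts. By Markov's inequality, in at least half of the early shifts at least half of $A\cap J$ is calm. These shifts are rich. By (1)--(3), a member of $A$ is admitted at scale $s$ in an early shift. So $j$ does not survive, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scan}]
The first sentence follows from the admission rule.

For (a), note that $\theta\ell_{\bar s}\ge\lambda^{-8}$, so $d_{\bar s}<1$. By Lemma~\ref{lem:surv}, no element survives the window $[T]$. Suppose $P\cup Z$ contains no leader, and let $j$ be a minimum. Every element $v$ that ever enters the table has $x_j<x_v-1$. Thus $c_t(j)=1$ whatever the ticket, and $\rho_t(v,j)=0$ for every such $v$. So $j$ is calm in every shift and is dominated by no admitted element. Then $j$ survives, a contradiction.

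For (b), condition on the history up to the start of an exam $I$ with candidate $u$. Put $\nu=|I|/(QK)\ge\lambda^3$. If $\rho_I(p,u)>1/\lambda$ for some $p\in P$, then $u$ passes with probability at most $\prod_{t\in I}(1-\rho_t(p,u)/(QK))\le e^{-\nu/\lambda}\le e^{-\lambda}$. By Lemma~\ref{lem:chernoff}, w.o.p.\ we have $|I'|\ge\nu/4$ and $\sum_{t\in I'}\rho_t(v,u)\le2\nu\rho_I(v,u)+\lambda$ for every $v$. Dividing gives the second bound.
\end{proof}

\section{Robust quantum minimum finding}\label{sec:robust}

We now build two algorithms on \textsc{Scan}. The first runs $\textsc{Scan}(\varnothing)$ and applies classical quickselect \cite{AFJOS} to its output. We call it \textsc{ScanSelect}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Take $\lambda=\Theta(\log(N/\delta))$ and remove repetitions from $Z$. In each round, remove a uniformly random pivot from the remaining set, compare the other members against it in a uniformly random order, and keep those that pass. Stop when the set is empty or after $2\lambda$ rounds, and output the last pivot. This uses at most $2\lambda T$ further calls.

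In a round with $n$ elements, each comparison uses a uniformly random one of the same $n-1$ calls, whatever the pivot. By Lemma~\ref{lem:comp}, the expected number kept is $(n-1)/2$. So the set is empty at the end except with probability $T2^{-2\lambda}\le2^{-\lambda}$. Except with probability $2^{-\lambda}$, the list $Z$ contains a leader. This leader is removed in some round, whose pivot $v$ then satisfies $x_v\le x^*+2$. The output is $v$ or has passed against $v$, so it is a $3$-approximation.
\end{proof}

To reach error $2$ we want an element that has passed against a leader. The list $Z$ contains a leader, but we do not know which entry it is, and it may be that no element can pass against all of $Z$. We therefore keep weights on $Z$ and run new scans whose outputs pass against most of the weight. If many of these outputs are bad, they all fail against the leader, and the leader gains weight. If few are bad, a random one will do.

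Let $G=\lceil C'\log(N/\delta)\rceil$ for a large constant $C'$, and set
\[
\varepsilon=\delta/1000,\qquad k=\lceil3G/\varepsilon\rceil,\qquad R=\lceil20G^2/\delta\rceil,\qquad R'=\lceil4kR/\delta\rceil,\qquad\lambda=2R' .
\]
For large $C'$ we have $\lambda\ge C\log N$ and $N,2T,1/\varepsilon\le2^G$. Also $1/\lambda\le\varepsilon$ and $\lambda2^{-\lambda}\le\varepsilon$.

\begin{algorithm}[H]
\caption{\textsc{Reweigh}($B$), for a set $B$ of at most $R'$ elements}
Let $Z\gets\textsc{Scan}(B)$. If $Z$ is empty, return \textsc{empty}. Otherwise give each entry weight $1$.

For stages $i=1,\dots,R$:
\begin{enumerate}
\item Let $P_i$ consist of $k$ independent draws from $Z$, with probabilities proportional to the weights. Let $y_i$ be the first entry of $Z$.
\item Let $Z'\gets\textsc{Scan}(B\cup P_i)$. Use each spare call for a \emph{probe}: a comparison of the candidate against an independent, uniformly random entry of $Z$, with a fresh orientation. The scan ignores the outcomes.
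\item If $0<|Z'|\le|Z|/2$, \emph{reset}: replace $Z$ by $Z'$ and give each entry weight $1$.
\item Otherwise, if $|Z'|>|Z|/2$, the stage is \emph{regular}. Let $Y$ be the first $\lceil|Z|/2\rceil$ entries of $Z'$, and replace $y_i$ by a uniformly random entry of $Y$. For each entry of $Y$, select one of its probes uniformly. Double the weight of each entry of $Z$ against which at least one selected probe failed.
\end{enumerate}
Return $(y,b)$, where $y=y_i$ for a uniformly random $i$, and $b$ is a uniformly random one of the $kR$ draws.
\end{algorithm}

Both returned elements have passed against every member of $B$.

\begin{lemma}[Guarantee of \textsc{Reweigh}]\label{lem:reweigh}
Suppose $B$ contains no leader. The probability that no $P_i$ contains a leader and a bad $y$ is returned is at most $\delta/2$.
\end{lemma}
\begin{proof}
Let $\beta_i$ be the fraction of bad entries in $Y$ if stage $i$ is regular and $Z$ contains a leader, and let $\beta_i=0$ otherwise. Suppose no $P_i$ contains a leader and Theorem~\ref{thm:scan}(a) holds for all scans. Then every scan outputs a leader, so every stage is regular or a reset. There are fewer than $G$ resets. Hence the probability in question is at most
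\begin{equation}\label{eq:bad}
(R+1)2^{-\lambda}+\frac GR+\frac1R\sum_i\E\beta_i .
\end{equation}

Let $D_i=1$ if $Z$ contains a leader and the weight of its first leader is doubled in stage $i$, and let $D_i=0$ otherwise. Let $F_i$ be the fraction of the total weight that is doubled in stage $i$. Between resets, the weight of one entry is at most the total weight, so $2^{\sum D_i}\le|Z|\prod(1+F_i)$. Taking logarithms and summing over the at most $G$ periods between resets gives
\begin{equation}\label{eq:potential}
\sum_iD_i\le G^2+2\sum_iF_i .
\end{equation}

Condition on the past and on the scan of stage $i$, but not on its probes, which do not influence it. A bad element always fails against a leader. So $D_i=1$ with probability at least $1-(1-1/|Z|)^{\beta_i|Z|/2}\ge1-e^{-\beta_i/2}\ge\beta_i/3$. Therefore $\E\beta_i\le3\E D_i$.

It remains to bound $\E F_i$. Let $\mu$ be the normalized weights at the start of stage $i$. For each of the at most $T$ exam intervals $I$ of the coming scan and each $u\in[N]$, the set $\{v:\rho_I(v,u)>1/\lambda\}$ is fixed before $P_i$ is drawn. Except with probability $NTe^{-\varepsilon k}\le\varepsilon$, the sample $P_i$ meets every such set of $\mu$-measure more than $\varepsilon$. Assume this and Theorem~\ref{thm:scan}(b). Then every $u$ admitted after an exam $I$ with spare calls $I'$ satisfies
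\[
\E_{v\sim\mu}\,\rho_I(v,u)\le\varepsilon+1/\lambda\le2\varepsilon,\qquad\text{and so}\qquad\E_{v\sim\mu}\,\rho_{I'}(v,u)\le17\varepsilon .
\]
The selected probe of an entry of $Y$ thus contributes at most $17\varepsilon/|Z|$ to the conditional mean of $F_i$. Adding the two exceptional probabilities gives $\E F_i\le19\varepsilon$.

By \eqref{eq:potential}, the quantity \eqref{eq:bad} is at most $\varepsilon+4G^2/R+114\varepsilon\le\delta/2$.
\end{proof}

The remaining case is that a leader is drawn. Then $b$ has a fair chance of being that leader, and we make all later outputs pass against $b$.

\begin{algorithm}[H]
\caption{\textsc{ErraticQMF}($\delta$)}
Let $B\gets\varnothing$ and choose $r\in[R']$ uniformly. Repeat for $r$ rounds:
\begin{enumerate}
\item Run \textsc{Reweigh}($B$).
\item If it returns \textsc{empty}, stop and output the element added to $B$ most recently, or any element if $B=\varnothing$. If it returns $(y,b)$, add $b$ to $B$.
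\end{enumerate}
Output the last $y$.
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The number of calls is at most $R'(R+1)T=\sqrt N\poly(\log N,1/\delta)$.

Once $B$ contains a leader, every later $y$ and $b$ has passed against it, and is a $2$-approximation by Lemma~\ref{lem:comp}. The element added to $B$ most recently is then also a $2$-approximation. So the output can be bad only if $B$ has no leader at the start of the final round. This can happen in three ways.

First, \textsc{Reweigh} may return \textsc{empty} while $B$ has no leader. By Theorem~\ref{thm:scan}(a), this has total probability at most $R'2^{-\lambda}\le\delta/4$.

Second, round $r$ may draw no leader and return a bad $y$. By Lemma~\ref{lem:reweigh}, this has probability at most $\delta/2$.

Third, round $r$ may draw a leader. Imagine running up to $R'$ rounds, independently of $r$. Let $E_a$ be the event that round $a$ starts with no leader in $B$ and draws one. Given $E_a$, that round adds the first leader to $B$ with probability at least $1/(kR)$. The first leader is added at most once, so $\sum_a\Pr[E_a]\le kR$. Hence $\Pr[E_r]\le kR/R'\le\delta/4$.
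\end{proof}

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|c|c}
\hline
Algorithm & Behaviour allowed on close pairs & Error & Calls\\
\hline\hline
\cite{QCR} & consistent, coherent, density bound $\Delta$ & $2$ & $\tilde{\mathcal O}(\sqrt{N(1+\Delta)})$\\
\cite{MPS} & consistent, coherent & $2$ & $\tilde{\mathcal O}(\sqrt N)$\\
\textsc{ScanSelect} & arbitrary, different on each call & $3$ & $\sqrt N\poly(\log(N/\delta))$\\
\textsc{ErraticQMF} & arbitrary, different on each call & $2$ & $\sqrt N\poly(\log N,1/\delta)$\\
\hline
\end{tabular}
\caption{Quantum algorithms for minimum finding with a comparator of resolution $1$. The first two rows are stated for constant failure probability.}
\end{table}

\section{Application: hypothesis selection from changing data}\label{sec:app}

The Scheff\'e test \cite{DL} for hypotheses $p_i,p_j$ with $i<j$ uses the set $S=\{\omega:p_i(\omega)>p_j(\omega)\}$. It declares as winner the hypothesis whose mass on $S$ is closer to $q(S)$. We say that a call has \emph{accuracy $\eta$} if, for each pair, it applies this rule to three numbers within $\eta$ of $p_i(S)$, $p_j(S)$ and $q(S)$. The call flips the target when its second argument wins, and does nothing on pairs $(i,i)$. The reduction to minimum finding follows \cite{AFJOS,QCR}.

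\begin{proof}[Proof of Theorem~\ref{thm:hyp}]
Let $d_i=\|p_i-q\|_1$. If $p_i$ beats $p_j$ in some call, then
\[
|p_i(S)-q(S)|\le|p_j(S)-q(S)|+4\eta\le d_j/2+4\eta .
\]
Hence $d_i\le d_j+\|p_i-p_j\|_1=d_j+2|p_i(S)-p_j(S)|\le3d_j+8\eta$. With $x_i=\log_3(d_i+4\eta)$, this says $x_i\le x_j+1$. So every far pair is ordered correctly in every call, and the calls form an erratic comparator. A $2$-approximation $i$ satisfies $d_i+4\eta\le9(\min_jd_j+4\eta)$.
\end{proof}

For example, each call may use a fresh batch of $\mathcal O(\eta^{-2}\log(N/\delta))$ samples that is then discarded. Batch $t$ may even come from its own distribution $q_t$, as long as $\|q_t-q\|_1\le\eta$. By Hoeffding's inequality and a union bound, all calls then have accuracy $\eta$ except with probability $\delta$. The algorithm of \cite{QCR} needs one stored sample and a bound on the density of the hypotheses. With access to the hypotheses beyond the outcomes of pairwise tests, classical algorithms reach the better factors $3$ \cite{Zou} and, with an improper output, $2$ \cite{KST}, at a cost nearly linear in $N$.

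\section{Discussion and conclusion}

The quadratic speedup for approximate minimum finding depends only on how the comparator treats the pairs it can resolve. Its behaviour on the other pairs need not be consistent, coherent, reversible or rare.

Three questions remain. First, our comparator is an arbitrary sequence of operations, but it does not carry what it has measured in one call into the next. We do not know the complexity against a comparator with such a memory, which could learn the pivots. Second, error $3$ is achieved with polylogarithmic dependence on $1/\delta$, while our bound for error $2$ is polynomial in $1/\delta$. We do not know whether this difference is necessary. Third, our polylogarithmic factors are far from practical. It would be interesting to know whether an erratic comparator costs more than a constant factor over a perfect one.

\end{document}
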